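# One-Dimensional Transport Noise for the $H^2$ Metric: A Cameron–Martin Theorem on the Circle and an Exact Score on the Half-Line

Claude

*Autonomous unpublished manuscript*

## Abstract

Multiplicative score-based generative models use norm-preserving noise modelled on the transport noise of fluid dynamics. For transport noise itself, the forward law is the image of a heat kernel measure on a group of diffeomorphisms, and the usual arguments for densities, scores and time reversal do not apply. We treat one space dimension, with noise associated with a Sobolev metric of order two. On the circle we prove a Cameron–Martin theorem. Translating the heat kernel measure on the left or on the right by an orientation-preserving $C^1$ diffeomorphism gives an equivalent measure if the diffeomorphism is of class $H^2$, and a singular measure otherwise. On the half-line, for the scale-invariant noise with a quadratic confining drift, we solve the model exactly. The law of the whole random map at a fixed time is an explicit functional of a squared Bessel process and one Brownian motion. Its score is an explicit square-integrable stochastic integral, which gives the drift of the reversed noise. Both results come from reading the flow as a Markov process in the space variable.

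## 1 Introduction

Gruhlke et al. (2026) introduced multiplicative score-based generative models (MSGM), in which data are noised by random rotations. They name two limitations: for tensors of large rank, neither the forward law nor the score is known in closed form. They also propose to build tensors by discretizing stochastic transport equations. This raises a question about the equation being discretized. Is its law regular along the noise directions, so that it can be reversed by a score?

Transport noise moves the data by a Brownian motion on a diffeomorphism group, so the question concerns the heat kernel measure of that group. Its most basic form is whether this measure keeps its null sets under translation. This is known for loop groups (Driver, 1997). For diffeomorphisms the natural Girsanov argument fails, because composing the flow with a deterministic path changes the covariance of the noise and makes the laws of the *paths* singular. We show that, for metrics of order two in one dimension, the laws of the *endpoints* are nevertheless equivalent. Our contributions are as follows.

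**A closed structure in space:** Let $p_t$ be the spatial derivative of the flow and $A_T=\int_0^Tp_t\,dt$. As a function of space, $(p_T,A_T)$ is a semimartingale whose diffusion matrix depends on $(p_T,A_T)$ only. The rest of the history enters through a drift.

**A Cameron–Martin theorem on the circle:** For stationary noise with the spectrum of an $H^2$ metric, up to a square-summable relative error, the heat kernel measure is quasi-invariant on both sides under $H^2$ diffeomorphisms. It is singular to its translate by any other orientation-preserving $C^1$ diffeomorphism. To our knowledge, this is the first such theorem for the heat kernel measure of a Sobolev metric whose flow consists of diffeomorphisms.

**An exactly solvable model on the half-line:** For scale-invariant noise of order two with a quadratic confining drift, we compute the forward law, the score and the Fisher information, and we prove the time-reversal formula. This noise has infinitely many non-commuting generators, yet denoising score matching needs no integration of the forward SDE.

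## 2 Multiplicative score-based generative model

### 2.1 Forward and backward SDEs

In finite dimension, the forward SDE of MSGM is $d\theta_t=\sum_iG^i\theta_t\circ dB^i_t$ with skew-symmetric matrices $G^i$. Its score $a^i_t$ is the derivative of the log-density of $\theta_t$ along the vector field $G^i\theta$. Equivalently,
$$\mathbb E[\nabla F(\theta_t)\cdot G^i\theta_t]=-\mathbb E[F(\theta_t)\,a^i_t]\tag{2.1}$$
for test functions $F$. The backward SDE has the same coefficients and is driven by $a^i\,dt+\circ\,d\overleftarrow B^i$, where $\overleftarrow B$ is a Brownian motion (Anderson, 1982; Pardoux, 1986). Neither statement needs a reference measure, so both make sense for functions.

### 2.2 Transport noise

A vector field $v$ in one dimension defines the skew-symmetric operator $G^v=-(v\partial_y+\frac12v')$ on $L^2$. For a $C^1$ map $f$ with $f'>0$, put
$$\pi(f)\theta=\big(\theta/\sqrt{f'}\big)\circ f^{-1},\tag{2.2}$$
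extended by zero outside the range of $f$. Then $\pi(f)$ preserves the $L^2$ norm, $\pi(f\circ g)=\pi(f)\pi(g)$, and $G^v$ generates the action of the flow of $v$. The MSGM with generators $G^{v_i}$ is therefore $\theta_t=\pi(\phi_t)\theta_0$, where $\phi_t$ is the flow of $W_t=\sum_iv_iB_t^i$. We take this formula as the definition of the forward process, also when the flow has a drift.

## 3 Transport-noise diffusion in one dimension

Primes denote spatial derivatives, and $W(dt,y)$ is the Itô differential in time.

### 3.1 Forward SDE

**The circle.** On $\mathbb S=\mathbb R/\mathbb Z$, let $W$ be the centred Gaussian field with
$$\mathbb E\,W_t(y)W_r(z)=(t\wedge r)\sum_{k\in\mathbb Z}c_k\cos 2\pi k(y-z).$$
We assume
$$c_k=c_{-k}>0,\qquad\sum_{k\ne0}\big((2\pi k)^4c_k-1\big)^2<\infty.\tag{A1}$$
The standard $H^2$ metric, $c_k=(1+4\pi^2k^2)^{-2}$, is an example. Let $\mathcal D$ be the group of orientation-preserving $C^1$ diffeomorphisms of $\mathbb S$, and let $\mathcal D^2$ be the subgroup with $f'\in H^1$. The equation
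$$d\Phi_t(x)=W(dt,\Phi_t(x)),\qquad\Phi_0=\mathrm{id},\tag{3.1}$$
defines Brownian motion on $\mathcal D$. Its Itô and Stratonovich forms coincide. The law $\nu_T$ of $\Phi_T$ is the *heat kernel measure*.

**The half-line.** Let $w$ be white noise on $(0,\infty)^2$, fix $\kappa>0$, and set
$$W_t(y)=\int_0^t\!\!\int_0^y(y-z)\,w(dr,dz),\qquad d\phi_t(x)=W(dt,\phi_t(x))-\kappa\,\phi_t(x)^2dt,\qquad\phi_0=\mathrm{id}.\tag{3.2}$$
This is the noise of the metric $\|v\|^2=\int_0^\infty(v'')^2$ on fields with $v(0)=v'(0)=0$. Its component along $v$ is the Brownian motion $B^v_t=\int_0^t\!\int v''\,w(dr,dz)$. The maps $\phi_t$ are increasing $C^1$ embeddings of $[0,\infty)$ into itself (Section A).

### 3.2 Dynamics of the stretch

In both models, write $p_t(x)>0$ for the spatial derivative of the flow, and put
$$A_t(x)=\int_0^tp_r(x)\,dr .$$

**Theorem 3.2.1.** *Fix $T>0$. On the half-line, and on $[0,1)$ for the circle under assumption A1, the process $x\mapsto(\log p_T(x),A_T(x))$ is a continuous semimartingale with*
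$$d\langle\log p_T\rangle=A_T\,dx,\qquad d\langle\log p_T,A_T\rangle=\tfrac12A_T^2\,dx,\qquad d\langle A_T\rangle=\tfrac13A_T^3\,dx.\tag{3.3}$$

This follows from Proposition B.2, whose hypotheses are checked in Sections C.1, D.2 and D.3. The roughness of the final map thus reveals one functional of the history, namely $A_T$. The roughness of $A_T$ could have revealed another, and so on. Equation 3.3 shows that this sequence stops at once. On the half-line the drifts close as well.

**Theorem 3.2.2.** *Consider the half-line model and fix $T>0$. Then $R=12/A_T$ is a squared Bessel process in $x$, of dimension $4+12\kappa$, started at $12/T$. With $\tau(x)=3\int_0^xR_z^{-1}dz$,*
$$\phi_T'(x)=\Big(\frac{R_0}{R_x}\Big)^{3/2}\exp\big(Z_x-(1+2\kappa)\tau(x)\big),\tag{3.4}$$
*where, conditionally on $R$, the process $Z$ is a standard Brownian motion run with the clock $\tau$.*

The proof is in Section C.1. Since $\phi_T(0)=0$, equation 3.4 gives the law of the entire map.

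### 3.3 A Cameron–Martin theorem on the circle

**Theorem 3.3.1.** *Let assumption A1 hold, and let $T>0$ and $f\in\mathcal D$.*

1. *If $f\in\mathcal D^2$, the laws of $\Phi_T\circ f$ and of $f\circ\Phi_T$ are both equivalent to $\nu_T$.*
2. *If $f\notin\mathcal D^2$, both laws are singular to $\nu_T$.*

The proof is in Section D. We realize $f$ by a strong drift acting during a short time $\delta$. The Girsanov cost in time diverges as $\delta\to0$. By Theorem 3.2.1 we can apply Girsanov's theorem in space instead, and there the cost stays bounded in probability. This prevents the limit from charging a null set.

Under the rank condition of finite-dimensional MSGM, the norm is the only conserved quantity. The following is an analogue for positive signals.

**Corollary 3.3.2.** *Let assumption A1 hold, and let $\theta_0,\tilde\theta_0\in H^1(\mathbb S)$ be strictly positive with equal $L^2$ norms. For every $T>0$, the laws of $\pi(\Phi_T)\theta_0$ and $\pi(\Phi_T)\tilde\theta_0$ are equivalent.*

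### 3.4 Reverse SDE and score matching

This subsection concerns the half-line model. A *test function* is $F(\phi)=g(\phi(x_1),\dots,\phi(x_n))$ with $g\in C_b^1$. For $v\in C_c^\infty(0,\infty)$, put $\partial_vF(\phi)=\frac d{d\varepsilon}F(\phi+\varepsilon\,v\circ\phi)|_{\varepsilon=0}$.

**Theorem 3.4.1.** *For $T>0$ and $v\in C_c^\infty(0,\infty)$, the spatial Itô integral*
$$a_T(v)=-4\int_0^\infty\frac{\phi_T'(x)}{A_T(x)}\,v''(\phi_T(x))\,dZ_x\tag{3.5}$$
*is a function of $\phi_T$, and $\mathbb E[\partial_vF(\phi_T)]=-\mathbb E[F(\phi_T)a_T(v)]$ for every test function $F$. Moreover,*
$$\mathbb E\,a_T(v)^2=4\int_0^\infty v''(y)^2\Big(\frac1T-\big(\kappa+\tfrac16\big)\,\mathbb E[y\wedge\phi_T(\infty)]\Big)dy\ \le\ \frac{4\|v\|^2}T.\tag{3.6}$$

In particular, $T\,\mathbb E\,a_T(v)^2\to4\|v\|^2$ as $T\to0$. The one-step Gaussian approximation $\phi_T\approx\mathrm{id}+W_T$ has score $-B_T^v/T$ and predicts the limit $\|v\|^2$. At infinite spatial resolution, that approximation misses the Fisher information by a factor of four, however short the step.

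Now let $\theta_0$ be a random element of $L^2(0,\infty)$, independent of the noise, and let $\theta_t=\pi(\phi_t)\theta_0$. Put
$$\hat a_t(v)=\mathbb E[a_t(v)\mid\theta_t],$$
and let $\mathcal R_t$ be generated by $\theta_t$ and the noise on $[t,T]$.

**Theorem 3.4.2.** *The processes $\overleftarrow B^v$, $v\in C_c^\infty(0,\infty)$, defined by*
$$B^v_{T-t}-B^v_T=\int_0^t\hat a_{T-r}(v)\,dr+\overleftarrow B^v_t,\qquad0\le t\le T,\tag{3.7}$$
*are Brownian motions in the filtration $(\mathcal R_{T-t})_t$. They are linear in $v$ and have variance $\|v\|^2t$.*

The noise that drives the signal backward is therefore a score drift plus a Brownian noise, as in Section 2.1. Both theorems are proved in Section C.

## 4 Workflow

Being a conditional expectation, $\hat a_t(v)$ minimizes $\mathbb E|h(\theta_t)-a_t(v)|^2$ over $h$. This is a denoising score matching loss (Vincent, 2011), and its target has finite variance by equation 3.6. Algorithm 1 samples a training pair. In practice its spatial integrals must be discretized, but it takes no steps in diffusion time.

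---

**Algorithm 1:** Training pair for the half-line model.

**Input:** signal $\theta_0$, time $t>0$, vector fields $v_1,\dots,v_n$.

1. Sample a squared Bessel process $R$ of dimension $4+12\kappa$ started at $12/t$.
2. Set $A_t=12/R$ and $\tau(x)=3\int_0^xR^{-1}$. Sample an independent Brownian motion at the times $\tau$ to obtain $Z$.
3. Compute $\phi_t$ from equation 3.4 and the targets $a_t(v_i)$ from equation 3.5.
4. **Return** $\pi(\phi_t)\theta_0$ and $(a_t(v_i))_i$.

---

## 5 Related works

Quasi-invariance of heat kernel measures is known for loop groups (Driver, 1997) and for infinite-dimensional Heisenberg groups (Driver & Gordina, 2008), through curvature bounds. Malliavin (1999) constructed Brownian motion for the critical $H^{3/2}$ metric on the circle, and Airault & Malliavin (2006) studied its quasi-invariance. That flow consists of non-differentiable homeomorphisms and does not satisfy assumption A1. Elworthy et al. (1996) prove quasi-invariance on the path space of a diffeomorphism group, under transformations that in general depend on the path. Other quasi-invariant measures, which are not defined as heat kernels, include those of Shavgulidze (1978) and the SLE welding measures (Fan & Sung, 2025).

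Reading a stochastic object in its space variable goes back to the Ray–Knight theorems. The closest instance we know is Hu & Warren (2000), who treat a flow driven by a single Brownian motion. Integrating against planar white noise in either variable is due to Cairoli & Walsh (1975). The clock $A_t$ is the usual one for exponential functionals of Brownian motion (Matsumoto & Yor, 2005). The planar diffusion that appears in Theorem 3.2.2 is the 3/2 volatility model, whose Bessel representation is known (see Baldeaux, 2012). What is new is that it describes a snapshot of the flow.

Score-based models in function space have been developed for additive noise (Pidstrigach et al., 2024). Baker et al. (2024) and Yang et al. (2025) treat conditioning and reversal of nonlinear diffusions. The latter build on Millet et al. (1989), who assume regular conditional densities. Gruhlke et al. (2026) solve their forward equation when all generators are multiples of one matrix. Our integration by parts uses the method of Bismut (1981), and the form of Theorem 3.4.2 follows Pardoux (1986).

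## 6 Conclusion and discussion

For noise of order two in one dimension, the fine structure of a transported state depends on its history through one extra function. This gives a full Cameron–Martin theorem on the circle, and an exact forward law, score and reversal on the half-line.

Three limitations remain.

- On the circle we prove equivalence of measures, but not the existence of a score.
- We do not claim that either model converges to a data-independent latent law, so our results do not by themselves give a complete sampler.
- We treat only metrics of order two. The computation behind equation 3.3 has a formal analogue for smoother noise, with a power of $p_t$ in the clock. Our proof on the circle also uses the identity $\int_0^1A_T=T$, which is special to order two.

## References

H. Airault and P. Malliavin. Quasi-invariance of Brownian measures on the group of circle homeomorphisms and infinite-dimensional Riemannian geometry. *J. Funct. Anal.* 241, 2006.

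B. D. O. Anderson. Reverse-time diffusion equation models. *Stochastic Process. Appl.* 12, 1982.

E. L. Baker, G. Yang, M. L. Severinsen, C. A. Hipsley and S. Sommer. Conditioning non-linear and infinite-dimensional diffusion processes. *NeurIPS*, 2024.

J. Baldeaux. Exact simulation of the 3/2 model. *Int. J. Theor. Appl. Finance* 15, 2012.

J.-M. Bismut. Martingales, the Malliavin calculus and hypoellipticity under general Hörmander's conditions. *Z. Wahrsch. Verw. Gebiete* 56, 1981.

R. Cairoli and J. B. Walsh. Stochastic integrals in the plane. *Acta Math.* 134, 1975.

B. K. Driver. Integration by parts and quasi-invariance for heat kernel measures on loop groups. *J. Funct. Anal.* 149, 1997.

B. K. Driver and M. Gordina. Heat kernel analysis on infinite-dimensional Heisenberg groups. *J. Funct. Anal.* 255, 2008.

K. D. Elworthy, Y. Le Jan and X.-M. Li. Integration by parts formulae for degenerate diffusion measures on path spaces and diffeomorphism groups. *C. R. Acad. Sci. Paris* 323, 1996. arXiv:1911.09739.

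S. Fan and J. Sung. Quasi-invariance for SLE welding measures. Preprint, 2025.

H. Föllmer. An entropy approach to the time reversal of diffusion processes. In *Stochastic Differential Systems*, Springer, 1985.

R. Gruhlke, V. Resseguier and M. Talla. Multiplicative diffusion models: beyond Gaussian latents. 2026.

Y. Hu and J. Warren. Ray–Knight theorems related to a stochastic flow. *Stochastic Process. Appl.* 86, 2000.

H. Kunita. *Stochastic Flows and Stochastic Differential Equations*. Cambridge University Press, 1990.

P. Malliavin. The canonic diffusion above the diffeomorphism group of the circle. *C. R. Acad. Sci. Paris* 329, 1999.

H. Matsumoto and M. Yor. Exponential functionals of Brownian motion, I and II. *Probab. Surveys* 2, 2005.

A. Millet, D. Nualart and M. Sanz. Time reversal for infinite-dimensional diffusions. *Probab. Theory Related Fields* 82, 1989.

E. Pardoux. Grossissement d'une filtration et retournement du temps d'une diffusion. *Séminaire de Probabilités* XX, 1986.

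J. Pidstrigach, Y. Marzouk, S. Reich and S. Wang. Infinite-dimensional diffusion models. *J. Mach. Learn. Res.* 25, 2024.

E. T. Shavgulidze. An example of a measure quasi-invariant under the action of the diffeomorphism group of the circle. *Funct. Anal. Appl.* 12, 1978.

P. Vincent. A connection between score matching and denoising autoencoders. *Neural Comput.* 23, 2011.

G. Yang, E. L. Baker, M. L. Severinsen, C. A. Hipsley and S. Sommer. Infinite-dimensional diffusion bridge simulation via operator learning. *AISTATS*, 2025. arXiv:2405.18353.

# Appendix

## A Stochastic flows

We use the following facts from Kunita (1990, Section 4.6). Let $F_t(y)$ be a centred Gaussian field, Brownian in $t$ and $C^1$ in $y$. Suppose that $F_1$ and $F_1'$ have bounded variances and that $\mathbb E|F_1'(y)-F_1'(z)|^2\le C|y-z|$. Let $b_t$ be deterministic and bounded in $C^{1,1/2}$. Then
$$d\phi_t=F(dt,\phi_t)+b_t(\phi_t)\,dt\tag{A.1}$$
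has pathwise unique strong solutions, which form a flow of increasing $C^1$ diffeomorphisms. The maps $\phi_t(x)$ and $p_t(x)$ are jointly continuous, and
$$\log p_t(x)=\int_0^tF'(dr,\phi_r(x))+\int_0^t\big(b_r'-\tfrac12\sigma^2\big)(\phi_r(x))\,dr,\qquad\sigma^2(y)=\mathbb EF_1'(y)^2.\tag{A.2}$$
We have $\phi_t=\phi_{r,t}\circ\phi_r$, where $\phi_{r,t}$ depends only on the noise on $[r,t]$. Solutions are also $C^1$ in a parameter that multiplies a smooth compactly supported drift.

For equation 3.2, cut off the coefficients above a level $n$. Each trajectory is a nonnegative local supermartingale and so does not explode. Since trajectories are ordered, on any compact set of $(t,x)$ the cut-off flows agree for all large $n$. This defines the half-line flow, and equation A.2 remains valid.

On the circle, $\Phi_T^{-1}$ has the law of $\Phi_T$. For finitely many Fourier modes this is classical, since the inverse is driven by the reversed noise (Kunita, 1990, Section 4.4). The truncated flows converge to $\Phi_T$ in probability at each point. By monotonicity, they and their inverses converge uniformly in probability, which gives the general case.

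## B The flow as a process in space

Let $J$ be $[0,\infty)$ or $[0,1]$. Let $\phi$ solve equation A.1, with $\phi_t(0)=0$ and $\phi_t(J)\subset J$. We assume that the noise is *causal in space*:
$$F_t(y)=F_t^\perp(y)+\int_0^t\!\!\int_0^yk(y,z)\,w(dr,dz).\tag{B.1}$$
Here $k$ is deterministic, $w$ is white noise on $(0,\infty)\times J$, and $F^\perp$ is an independent Gaussian field, Brownian in $t$.

For each $t$, the map $\pi(\phi_t)$ is an adapted isometry of $L^2(J)$ into itself. By Lévy's characterization,
$$\iint g_t(x)\,\xi(dt,dx):=\iint(\pi(\phi_t)g_t)(y)\,w(dt,dy)$$
defines a white noise $\xi$. The formula extends to integrands adapted in time. In particular,
$$M_t(x):=\int_0^t\!\!\int\mathbf 1_{y\le\phi_r(x)}\,w(dr,dy)=\int_0^t\!\!\int_0^x\sqrt{p_r(z)}\,\xi(dr,dz).\tag{B.2}$$
Let $(\mathcal G_x)$ be the usual augmentation of the filtration generated by $\phi_t(z)$ and $\xi([0,t]\times[0,z])$ for $t\le T$ and $z\le x$.

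**Lemma B.1.** *The restriction of $\xi$ to $\{z>x\}$ is independent of $\mathcal G_x$.*

*Proof.* Take a further independent white noise $\tilde w$, and set
$$w^*=\mathbf 1_{y\le\phi_t(x)}\,w+\mathbf 1_{y>\phi_t(x)}\,\tilde w .$$
In time, $F^\perp$, $w^*$ and $\xi|_{z>x}$ are mutually orthogonal families of continuous martingales with deterministic brackets. They are therefore independent, and $w^*$ is a white noise.

For $z\le x$ we have $\phi_t(z)\le\phi_t(x)$. By equation B.1, the trajectory $\phi_\cdot(z)$ also solves the equation driven by $(F^\perp,w^*)$. By strong existence and pathwise uniqueness, it is adapted to this pair. So is $\xi|_{z\le x}$, which consists of integrals of functionals of these trajectories against $w^*$. Independence passes to the augmented filtration by continuity. $\square$

Thus $\xi$ is also a cylindrical Brownian motion in $x$ for the filtration $(\mathcal G_x)$. Approximate the last integral in equation B.2 by sums over small rectangles, evaluating $\sqrt p$ at the lower left corner of each. These step integrands are predictable in both variables and converge uniformly. Hence $M_t(x)$ is also an Itô integral in $x$, and $d\langle M_t\rangle=A_t\,dx$.

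**Proposition B.2.** *Suppose that for each $t\le T$,*
$$\log p_t(x)=\log p_t(0)+M_t(x)+\int_0^xD_t(z)\,dz,\tag{B.3}$$
*where $D_t$ and $\int_0^T|D_t|\,dt$ are locally integrable. Then there is a planar $(\mathcal G_x)$-Brownian motion $\beta$ such that, with $p=p_T$ and $A=A_T$,*
$$\begin{aligned}dp&=p\sqrt A\,\big(\tfrac{\sqrt3}2d\beta^1+\tfrac12d\beta^2\big)+p\,\big(D_T+\tfrac12A\big)dx,\\ dA&=\sqrt{A^3/3}\;d\beta^1+\Big(\int_0^Tp_tD_t\,dt+\tfrac14A^2\Big)dx.\end{aligned}\tag{B.4}$$

*Proof.* The other terms of equation B.3 are adapted to $(\mathcal G_x)$, so $D_t$ has an adapted version. Itô's formula in $x$ gives
$$dp_t=p_t\,dM_t+p_t\big(D_t+\tfrac12A_t\big)dx .$$
Integrate over $t$, using $\int_0^Tp_tA_t\,dt=A^2/2$. By the stochastic Fubini theorem in $x$, the martingale part of $dA$ is
$$\int_0^T(A-A_r)\sqrt{p_r}\;\xi(dr,dx).$$

The functions $e_1(h)=\sqrt3(1-h)$ and $e_2(h)=3h-1$ are orthonormal in $L^2(0,1)$. Define
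$$d\beta^i=\int_0^Te_i(A_r/A)\sqrt{p_r/A}\;\xi(dr,dx).$$
The substitution $h=A_r/A$, $dh=p_r\,dr/A$ shows that $d\langle\beta^i,\beta^j\rangle=\delta_{ij}\,dx$, so $\beta$ is a Brownian motion. The martingale part of $dA$ equals $\sqrt{A^3/3}\,d\beta^1$. Finally, the identity $1=\frac{\sqrt3}2e_1+\frac12e_2$ gives $dM_T=\sqrt A(\frac{\sqrt3}2d\beta^1+\frac12d\beta^2)$. $\square$

## C The half-line

### C.1 Proof of Theorem 3.2.2

The noise of equation 3.2 is causal. We have $W'_t(y)=w([0,t]\times[0,y])$, $\sigma^2(y)=y$ and $\int_0^t\phi_r(x)\,dr=\int_0^xA_t$. So equation A.2 is equation B.3 with $D_t=-(\frac12+2\kappa)A_t$. Equation B.4 becomes
$$\begin{aligned}d\log p&=\sqrt A\,\big(\tfrac{\sqrt3}2d\beta^1+\tfrac12d\beta^2\big)-\big(\tfrac12+2\kappa\big)A\,dx,&p(0)&=1,\\ d\log A&=\sqrt{A/3}\;d\beta^1-\big(\tfrac16+\kappa\big)A\,dx,&A(0)&=T.\end{aligned}\tag{C.1}$$
Itô's formula gives $dR=(4+12\kappa)\,dx-2\sqrt R\,d\beta^1$. This is the squared Bessel equation. It has a unique strong solution, so $R$ is independent of $\beta^2$.

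Put $Z=\frac12\int_0^\cdot\sqrt A\,d\beta^2$. Given $R$, this is a Brownian motion with clock $\frac14\int_0^\cdot A=\tau$. Subtracting $\frac32$ times the second line of equation C.1 from the first yields
$$d\log p-\tfrac32\,d\log A=dZ-(1+2\kappa)\,d\tau,$$
which is equation 3.4. $\square$

### C.2 Proof of Theorem 3.4.1

Write $\phi=\phi_T$ and $h=2p\,v''(\phi)/\sqrt A$, so that $a_T(v)=-\int_0^\infty h\,d\beta^2$.

*Second moment.* Let $\rho=p/A$. By equation C.1,
$$N=\rho+\big(\kappa+\tfrac16\big)\phi$$
is a local martingale with $N_0=1/T$ and $d\langle N\rangle=\frac13\rho p\,dx$. In particular, $\rho$ is a nonnegative supermartingale and has a limit at infinity.

Let $\zeta_y=\inf\{x:\phi(x)\ge y\}$ and $m(y)=\mathbb E[\rho(\zeta_y);\,\zeta_y<\infty]$. Then $m(y)\le1/T$. For $g\ge0$, the substitution $y=\phi(x)$ gives
$$\mathbb E\int_0^\infty g(\phi)\,\rho p\,dx=\int_0^\infty g(y)m(y)\,dy.\tag{C.2}$$
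Hence $N$ stopped at $\zeta_y$ is bounded in $L^2$.

We have $\int_0^\infty A=\infty$ almost surely. Otherwise equation C.1 would make $\log A$ converge to a finite limit, which is incompatible with a finite integral. On $\{\zeta_y=\infty\}$ we have $\int_0^\infty\rho A=\phi(\infty)\le y$, so the limit of $\rho$ is zero there. Optional stopping now gives
$$m(y)=\frac1T-\big(\kappa+\tfrac16\big)\,\mathbb E[y\wedge\phi(\infty)].$$
Since $h^2=4\rho p\,v''(\phi)^2$, equation C.2 shows that $a_T(v)$ is well defined and satisfies equation 3.6.

*Measurability.* By equation 3.3, $A$ is the density of the quadratic variation of $\log\phi'$. So $A$ and $Z$ are functions of $\phi$. The same holds for $a_T(v)$, which is a limit in probability of Riemann sums. These approximations also give a version that is jointly measurable in $T$.

*Integration by parts.* Let $\bar x=\max_ix_i$. Let $\zeta$ be the minimum of $\bar x$ and the exit time of $(p,A)$ from $(1/K,K)^2$, and put $h^K=h\mathbf 1_{[0,\zeta]}$, which is bounded. Shifting $\beta^2$ by $\varepsilon\int_0^\cdot h^K$ leaves $R$ unchanged and adds $\varepsilon v'(\phi(x\wedge\zeta))$ to $Z_x$. By equation 3.4, it replaces $\phi$ by
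$$\phi^\varepsilon(x)=\int_0^xp(z)\,e^{\varepsilon v'(\phi(z\wedge\zeta))}\,dz .$$
Girsanov's theorem gives
$$\mathbb E\Big[F(\phi^\varepsilon)\exp\Big(-\varepsilon\int h^Kd\beta^2-\tfrac{\varepsilon^2}2\int(h^K)^2dx\Big)\Big]=\mathbb EF(\phi).$$
For $|\varepsilon|\le1$ we have $|\phi^\varepsilon-\phi|\le C|\varepsilon|\phi$, uniformly in $K$, and $\mathbb E\phi(x)\le x$. We may therefore differentiate at $\varepsilon=0$ and then let $K\to\infty$. On $\{\zeta=\bar x\}$, the derivative of $\phi^\varepsilon(x_i)$ is $v(\phi(x_i))$. Thus
$$\mathbb E\,\partial_vF(\phi)=\mathbb E\Big[F(\phi)\int_0^{\bar x}h\,d\beta^2\Big].$$
The integral beyond $\bar x$ is orthogonal to the $\mathcal G_{\bar x}$-measurable variable $F(\phi)$. This completes the proof. $\square$

### C.3 Proof of Theorem 3.4.2

Fix $0\le s<t\le T$. Let $\phi^\varepsilon$ now be the flow with the extra drift $\varepsilon v$ on $[s,t]$. Then
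$$\partial_\varepsilon\phi_t^\varepsilon(x)=\int_s^t\frac{p_t^\varepsilon(x)}{p_r^\varepsilon(x)}\,v(\phi_r^\varepsilon(x))\,dr.\tag{C.3}$$
Put $\lambda=1+4\kappa$. By equation A.2, $(p_t^\varepsilon/p_r^\varepsilon)^\lambda$ is an exponential local martingale times $\exp(\lambda\varepsilon\int_r^tv'(\phi^\varepsilon))$. So equation C.3 is bounded in $L^\lambda$ for $|\varepsilon|\le1$, and hence uniformly integrable.

We may therefore differentiate the Cameron–Martin formula for $w$ at $\varepsilon=0$. For a test function $F$, this gives
$$\mathbb E[(B_t^v-B_s^v)F(\phi_t)]=\int_s^t\mathbb E[\partial_vF_r(\phi_r)]\,dr,\qquad F_r(\psi)=F(\phi_{r,t}\circ\psi).$$
Condition on $\phi_{r,t}$, which is independent of $\phi_r$, and apply Theorem 3.4.1 to $F_r$. To justify this, first replace $\phi_{r,t}$ by a $C_b^1$ function equal to it on $[0,n]$. Then let $n\to\infty$ by bounded convergence, using that $v$ has compact support. We obtain
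$$\mathbb E\Big[B_t^v-B_s^v+\int_s^ta_r(v)\,dr\ \Big|\ \phi_t\Big]=0.\tag{C.4}$$
The integral converges also for $s=0$, since $\mathbb E|a_r(v)|\le2\|v\|r^{-1/2}$.

The datum $\theta_0$ and the noise after $t$ are independent of the noise up to $t$. So equation C.4 also holds with conditioning on $\mathcal R_t$. For $r\le t$ we have $\mathcal R_t\subset\mathcal R_r$, because $\theta_t=\pi(\phi_{r,t})\theta_r$. Moreover, $\mathbb E[a_r(v)\mid\mathcal R_r]=\hat a_r(v)$. We may thus replace $a_r$ by $\hat a_r$.

It follows that $\overleftarrow B^v$ is a continuous martingale in the reversed filtration. Its quadratic variation is that of $B^v$, and Lévy's characterization concludes the proof. $\square$

## D The circle: proof of Theorem 3.3.1

### D.1 Reduction to a flow with a fixed point

By stationarity and Lévy's characterization, the field $\int_0^tW(dr,\Phi_r(0)+y)$ has the law of $W$. From now on we call this field $W$. Put
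$$I_t(y)=W_t(y)-W_t(0),\qquad U_t=W_t'.$$
Then $\Phi_t=W_t(0)+\phi_t$, where $\phi$ is the flow of $I$ on $[0,1]$.

The spatial mean of $W_T$ is a nondegenerate Gaussian variable independent of $I$. In the coordinates $(\Phi(0),\Phi')$ on $\mathcal D$, we therefore have the equivalence
$$\nu_T\sim\mathrm{Leb}\otimes\mathrm{Law}(p_T).\tag{D.1}$$

### D.2 Causal representation of the noise

For a function $g$ on $[0,1]$, define
$$\bar g(y)=\frac1{1-y}\int_y^1g,\qquad\mathcal Pg(y)=\frac{6\bar g(y)-4g(y)-2g(0)}{1-y}.$$
When $\int_0^1g$ is a prescribed constant, $\mathcal Pg(y)$ depends only on $g|_{[0,y]}$.

The variance $\sigma^2=\mathbb EU_1(y)^2$ is constant, and assumption A1 gives $\mathbb E|U_1(y)-U_1(z)|^2\le C|y-z|$. Since $U_1(0)=U_1(1)$, it follows that
$$\mathbb E\,(\mathcal PU_1(y))^2\le\frac C{1-y},\qquad0\le\sigma^2-\mathbb E\,\bar U_1(y)^2\le C(1-y).\tag{D.2}$$
For the second bound, note that the difference is the average of $\frac12\mathbb E|U_1(z)-U_1(z')|^2$ over $z,z'\in[y,1]$.

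**Lemma D.1.** *There are a white noise $w$ and a field $V$, obtained by applying fixed linear functionals to $U_t$, such that $\int_0^1\mathbb EV_1(y)^2dy<\infty$ and*
$$U_t(y)=U_t(0)+w([0,t]\times[0,y])+\int_0^y(\mathcal PU_t+V_t).\tag{D.3}$$
*With this $w$, the field $I$ is causal in the sense of equation B.1.*

*Proof.* Let $P^0$ be the law of $U_1$ when $c_k=(2\pi k)^{-4}$ for $k\neq0$. This is the law of a Brownian bridge minus its mean. Given $U_1(0)$, it is that of a Brownian motion conditioned on $U_1(1)=U_1(0)$ and $\int_0^1U_1=0$.

Put $\ell=1-y$. The Doob transform for this Gaussian conditioning has drift
$$\begin{pmatrix}\ell&1\end{pmatrix}\begin{pmatrix}\ell^3/3&\ell^2/2\\\ell^2/2&\ell\end{pmatrix}^{-1}\begin{pmatrix}\ell\,(\bar U_1(y)-U_1(y))\\U_1(0)-U_1(y)\end{pmatrix}=\mathcal PU_1(y).$$
So $\eta(y)=U_1(y)-U_1(0)-\int_0^y\mathcal PU_1$ is a $P^0$-Brownian motion in the filtration $(\mathcal U_y)$ of $U_1$.

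Let $\lambda_k=(2\pi k)^4c_k$. The actual law $P$ of $U_1$ has relative entropy $\sum_{k\ge1}(\lambda_k-1-\log\lambda_k)$ with respect to $P^0$. This is finite by assumption A1. By Girsanov's theorem under finite entropy (Föllmer, 1985), there is an adapted $V_1$ with $\mathbb E\int_0^1V_1^2<\infty$ such that $w_1=\eta-\int_0^\cdot V_1$ is a $(\mathcal U_y)$-Brownian motion under $P$.

For almost every $y$, the variable $V_1(y)$ is the $L^2$ limit of $\varepsilon^{-1}\mathbb E[\eta(y+\varepsilon)-\eta(y)\mid\mathcal U_y]$. It is therefore a linear functional of the Gaussian field $U_1$. Applying the same functionals to $U_t$ gives equation D.3.

Finally, $I_1(y)$ is $\mathcal U_y$-measurable, so it is orthogonal to the increments of $w_1$ after $y$. Projecting it onto the span of $w_1$ gives equation B.1. $\square$

### D.3 Controlled flows

Fix $L<\infty$ and a neighbourhood $O$ of $0$ in $\mathbb S$. Call a deterministic drift $u$ *admissible* if $t\mapsto u_t$ is bounded in $H^2$, each $u_t$ vanishes on $O$, and
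$$\int_0^T\|u_t\|_{H^2}\,dt\le L .$$
Let $\phi$ solve $d\phi_t=I(dt,\phi_t)+u_t(\phi_t)\,dt$. Below, constants may depend on $L$, $O$, $T$, the spectrum and the order of a moment, but not otherwise on $u$.

By equation A.2, $\log p_t(x)$ is a Brownian motion in $t$ plus a term bounded by $C$. Hence $\sup_tp_t(x)^{\pm1}$ has bounded moments. Integrating in $x$ shows that $\sup_t|\phi_t(x)-\phi_t(x')|$ has $L^n$ norm at most $C|x-x'|$. The Burkholder–Davis–Gundy inequality and the embedding $H^2\subset C^{1,1/2}$ then give
$$\Big\|\sup_{t\le T}\big|p_t(x)^{\pm1}-p_t(x')^{\pm1}\big|\Big\|_{L^n}\le C|x-x'|^{1/2}\qquad(n\geq2).\tag{D.4}$$
By Kolmogorov's criterion, $\Lambda=\sup_{t,x}\max(p_t(x),1/p_t(x))$ has bounded moments of all orders.

Put $Y=(p_T,A_T)$, and let $S(Y)$ be the invertible matrix that multiplies $d\beta$ in equation B.4. Two features of $Y$ do not depend on $u$:

- its integral, $\int_0^1Y=(1,T)$;
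- the law of $Y(0)$, because $p_t(0)=\exp(U_t(0)-\sigma^2t/2)$.

**Lemma D.2.** *On $[0,1)$,*
$$dY=S(Y)\,d\beta+(\mathcal PY+e)\,dx,\tag{D.5}$$
*where $e$ is adapted and $\int_0^1|S(Y)^{-1}e|^2dx$ is bounded in probability, uniformly over admissible $u$.*

*Proof.* Insert equation D.3 into equation A.2, and substitute $y=\phi_r(z)$ in the spatial integral. For $x<1$, the stochastic Fubini theorem gives equation B.3 with
$$D_t=\int_0^tp_r\,\mathcal PU(dr,\phi_r)+\int_0^tp_r\,V(dr,\phi_r)+\int_0^tp_r\,u_r''(\phi_r)\,dr.\tag{D.6}$$
The required square integrability follows from equation D.2, the bound $1-\phi_r(x)\ge(1-x)/\Lambda$, and the estimate on the second term below.

Call a field $\gamma_t(x)$ *negligible* if $\sup_t\mathbb E\int_0^1\gamma_t^2\,dx\le C$. We claim that
$$\gamma_t:=D_t-\mathcal Pp_t/p_t\quad\text{is negligible}.\tag{D.7}$$

The second term of equation D.6 is negligible. Indeed, the Itô isometry and the substitution $y=\phi_r(x)$ bound its integrated second moment by $T\,\mathbb E\Lambda\int_0^1\mathbb EV_1^2$. The third term has $L^2(dx)$ norm at most $CL\Lambda^{1/2}$, so it is negligible too.

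For the first term, fix $x$ and put $\varepsilon=1-x$ and $\ell_r=1-\phi_r(x)=\varepsilon\bar p_r(x)$. Define
$$N_t=\int_0^t\ell_r\,\mathcal PU(dr,\phi_r).$$
By equation D.2, $d\langle N\rangle_r\le C\varepsilon\Lambda\,dr$. The first term of equation D.6 equals
$$\frac{N_t}\varepsilon+\frac1\varepsilon\int_0^t\Big(\frac{p_r}{\bar p_r}-1\Big)dN_r .$$
By equation D.4, $p_r/\bar p_r-1$ is $O(\varepsilon^{1/2})$ in every $L^n$. So the last term is negligible.

It remains to identify $N_t$. Since $I$ and $u$ vanish at $1$,
$$d\ell_r=\ell_r\big(\bar U(dr,\phi_r)+\overline{u_r'}(\phi_r)\,dr\big).$$
Itô's formula in time and equation A.2 give
$$6\log\bar p_t-4\log p_t-2\log p_t(0)=N_t+\int_0^t\ell_r\,\mathcal Pu_r'(\phi_r)\,dr+3\int_0^t\big(\sigma^2-\mathbb E\bar U_1^2\big)(\phi_r)\,dr .$$
Because $u_r$ vanishes on $O$, we have $|\mathcal Pu_r'|\le C\|u_r\|_{H^2}$. Together with equation D.2, this bounds both integrals by $C\varepsilon\Lambda$.

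The left side equals $6\log(\bar p_t/p_t)-2\log(p_t(0)/p_t)$. Since $p_t(0)=p_t(1)$, both ratios are $1+O(\varepsilon^{1/2})$ in every $L^n$, and they lie in $[\Lambda^{-2},\Lambda^2]$. Taylor expansion shows that the left side is $\varepsilon\,\mathcal Pp_t/p_t+O(\varepsilon)$ in $L^2$. Dividing by $\varepsilon$ proves equation D.7.

Now apply Proposition B.2. Since $\mathcal P$ is linear, $\int_0^T\mathcal Pp_t\,dt=\mathcal PA_T$. We obtain equation D.5 with
$$e=\Big(p_T\gamma_T+\tfrac12p_TA_T,\ \ \int_0^Tp_t\gamma_t\,dt+\tfrac14A_T^2\Big).$$
The quantities $p_t$, $A_T$ and $|S(Y)^{-1}|$ are bounded by a constant times a power of $\Lambda$. The stated bound follows from equation D.7. $\square$

### D.4 Uniform absolute continuity

**Lemma D.3.** *There is a probability measure $\mu$ on $C([0,1))$ with respect to which the laws of $p_T$, for all admissible $u$, have uniformly integrable densities.*

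*Proof.* For $K\ge2$, let $S_K$ be $S$ composed with the projection onto $[1/K,K]^2$. Consider
$$d\tilde Y=S_K(\tilde Y)\,d\tilde\beta+\mathcal P\tilde Y\,dx,\tag{D.8}$$
where $\int_x^1\tilde Y$ is read as $(1,T)-\int_0^x\tilde Y$. The coefficients are Lipschitz in the path on every compact subinterval of $[0,1)$. So the equation has a pathwise unique strong solution on $[0,1)$. Give $\tilde Y(0)$ the law of $Y(0)$, and let $\mu_K$ be the law of the first coordinate of $\tilde Y$. This measure does not depend on $u$.

Fix an admissible $u$. Let $\zeta$ be the first $x$ at which $Y\notin(1/K,K)^2$ or $\int_0^x|S(Y)^{-1}e|^2\ge K$, with $\zeta=1$ if there is no such $x$. By Lemma D.2 and the bounds on $\Lambda$,
$$\mathbb P(\zeta<1)\le\epsilon_K,$$
where $\epsilon_K\to0$ and does not depend on $u$.

Put $\tilde\beta=\beta+\int_0^{\cdot\wedge\zeta}S(Y)^{-1}e\,dx$. By Girsanov's theorem, $\tilde\beta$ is a $(\mathcal G_x)$-Brownian motion under an equivalent measure $\tilde{\mathbb P}$. This measure agrees with $\mathbb P$ on $\mathcal G_0$ and satisfies $\tilde{\mathbb E}(d\mathbb P/d\tilde{\mathbb P})^2\le e^K$.

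Solve equation D.8 with this $\tilde\beta$ and $\tilde Y(0)=Y(0)$. Pathwise uniqueness gives $\tilde Y=Y$ up to $\zeta$. By the Cauchy–Schwarz inequality, every Borel set $E$ satisfies
$$\mathbb P(p_T\in E)\le\epsilon_K+e^{K/2}\mu_K(E)^{1/2}.$$
The measure $\mu=\sum_{K\ge2}2^{1-K}\mu_K$ has the required property. $\square$

### D.5 Equivalence

First let $f\in\mathcal D^2$ be the identity near $0$. On $[0,1]$, set
$$f_s=(1-s)\,\mathrm{id}+sf,\qquad v_s=(f-\mathrm{id})\circ f_s^{-1},\qquad0\le s\le1.$$
Then $f_s$ is the flow of $v_s$. The fields $v_s$ are bounded in $H^2$ and vanish on a common neighbourhood of $0$. So the drifts
$$u_t^\delta=\delta^{-1}v_{t/\delta}\,\mathbf 1_{t<\delta},\qquad0<\delta<T,$$
are admissible for the same $L$ and $O$. Let $\phi^\delta$ be the corresponding flow and $m_\delta$ the law of $(\phi_T^\delta)'$. Let $\phi$ be the flow without drift, $m$ the law of $\phi_T'$, and $m^f$ the law of $(\phi_T\circ f)'$.

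*Each $m_\delta$ is equivalent to $m$.* By assumption A1, the Cameron–Martin space of $W_1$ is $H^2$. Adding $\int_0^tu_r^\delta\,dr$ to $W_t$ is therefore a Cameron–Martin shift. It adds the same term to $I_t$, because $u_r^\delta(0)=0$.

*The measures $m_\delta$ converge weakly to $m^f$.* The process $s\mapsto\phi^\delta_{\delta s}$ has drift $v_s$ and noise of amplitude $\sqrt\delta$. By Gronwall's lemma and equation A.2, $\phi_\delta^\delta(x)\to f(x)$ and $(\phi^\delta_\delta)'(x)\to f'(x)$ in probability. By equation D.4, the convergence holds in $C^1$. The map $\phi_T^\delta$ is $\phi_\delta^\delta$ followed by an independent copy of $\phi_{T-\delta}$. Since composition is continuous in $C^1$, the claim follows.

By Lemma D.3 and the Dunford–Pettis theorem, the densities $dm_\delta/d\mu$ converge weakly in $L^1(\mu)$ along a sequence $\delta\to0$. Their limit must be a density of $m^f$. Along this sequence, $m_\delta(E)\to m^f(E)$ for *every* Borel set $E$. If $m(E)=0$, then $m_\delta(E)=0$ for all $\delta$, and so $m^f(E)=0$. Thus $m^f\ll m$. Since $f(0)=0$, equation D.1 gives
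$$\mathrm{Law}(\Phi_T\circ f)\ll\nu_T.\tag{D.9}$$

The set of $f\in\mathcal D$ satisfying equation D.9 is closed under composition. It contains the rotations: $\nu_T$ is invariant under conjugation by rotations, and equation D.1 makes it quasi-invariant under left rotations. Hence the set contains every element of $\mathcal D^2$ that is the identity near some point.

Given $f\in\mathcal D^2$, compose with a rotation so that $f(0)=0$. Choose $g\in\mathcal D^2$ equal to $f$ near $0$ and to the identity near $1/2$. Then $f=g\circ(g^{-1}\circ f)$, and each factor is the identity near a point. So equation D.9 holds on all of $\mathcal D^2$. Applying it to $f^{-1}$ gives equivalence.

### D.6 Singularity and left translations

Let $X=\log\Phi_T'$, and let $J$ be a closed proper arc. By rotation invariance, we may take $J\subset[0,1)$. By Section D.3 with $u=0$, the process $X$ on $J$ has bracket density at most $T\Lambda$ and a drift in $L^2(J)$ almost surely. Therefore the variables
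$$\int_Jh\,dX,\qquad h\text{ a deterministic step function with }\|h\|_{L^2}\le1,\tag{D.10}$$
are bounded in probability.

Let $f\in\mathcal D$, and suppose that the law of $\Phi_T\circ f$ is not singular to $\nu_T$. Then we can couple two samples $\Phi$ and $\tilde\Phi$ of $\nu_T$ so that $\tilde\Phi=\Phi\circ f$ with positive probability. On this event, $\log f'=\tilde X-X\circ f$, and so
$$\int_Jh\,d\log f'=\int_Jh\,d\tilde X-\int_{f(J)}(h\circ f^{-1})\,dX .$$
The left side is deterministic. The right side is bounded in probability by equation D.10, since $f'$ is bounded. Hence the left side is bounded over all such $h$. By the Riesz representation theorem, $\log f'\in H^1(J)$. As $J$ is arbitrary, $f\in\mathcal D^2$.

This proves both assertions of Theorem 3.3.1 for right translations. Inversion preserves $\nu_T$ (Section A) and turns $f\circ\Phi_T$ into $\Phi_T^{-1}\circ f^{-1}$. The assertions for left translations follow. $\square$

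### D.7 Proof of Corollary 3.3.2

Define $f$ by $\int_0^{f(x)}\tilde\theta_0^2=\int_0^x\theta_0^2$. The norms agree, so $f$ is a diffeomorphism of the circle. Its derivative is
$$f'=\theta_0^2/(\tilde\theta_0\circ f)^2,$$
which belongs to $H^1$. Thus $f\in\mathcal D^2$ and $\tilde\theta_0=\pi(f)\theta_0$. Hence $\pi(\Phi_T)\tilde\theta_0=\pi(\Phi_T\circ f)\theta_0$, and Theorem 3.3.1 applies. $\square$
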